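# Unionable Classes and Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of recursive functions is unionable for a learning criterion if it can be added to every learnable class without destroying learnability. We ask whether a unionable class stays unionable when the criterion is made more lenient, and we answer this for the whole anomaly hierarchy of Case and Smith. Two laws hold: $\mathbf{Ex}^a$-unionability implies $\mathbf{Ex}^{a+1}$-unionability, and $\mathbf{BC}$-unionability implies $\mathbf{BC}^a$-unionability for all $a$. Every pattern of unionability consistent with these laws is realised by a class of eventually constant functions. In particular, an $\mathbf{Ex}$-unionable class need not be $\mathbf{Ex}^*$-unionable or $\mathbf{BC}$-unionable, and the set of $a\geq 1$ for which a class is $\mathbf{BC}^a$-unionable can be any set of positive integers.

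## 1 Introduction

In Gold's model of inductive inference [7], a learner reads the values $f(0),f(1),\ldots$ of a recursive function and keeps conjecturing programs. It learns $f$ *explanatorily* ($\mathbf{Ex}$) if its conjectures settle on a program for $f$, and *behaviourally correctly* ($\mathbf{BC}$) if almost all of them compute $f$ [3]. Case and Smith [5] studied the criteria $\mathbf{Ex}^a$ and $\mathbf{BC}^a$, in which these programs may fail on up to $a$ arguments, or on finitely many if $a=*$. The criteria form a strict hierarchy:

$$\mathbf{Ex}\subset\mathbf{Ex}^1\subset\mathbf{Ex}^2\subset\cdots\subset\mathbf{Ex}^*\subset\mathbf{BC}\subset\mathbf{BC}^1\subset\mathbf{BC}^2\subset\cdots$$

We leave out $\mathbf{BC}^*$, under which, by a theorem of Harrington [5], the class of all recursive functions is learnable.

By the non-union theorem [3, 4], two learnable classes can have an unlearnable union. Jain, Kötzing and Stephan [8] therefore singled out the *$I$-unionable* classes, those whose union with every $I$-learnable class is $I$-learnable. Their sufficient conditions for unionability apply to $\mathbf{Ex}$ and $\mathbf{BC}$ alike. Using a construction of Kummer and Stephan [9], they also found an $\mathbf{Ex}$-learnable class which is $\mathbf{BC}$-unionable but not $\mathbf{Ex}$-unionable [8, Theorem 19].

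This suggests a question which does not seem to have been considered: *does unionability persist as one moves up the hierarchy?* A more lenient criterion makes each union easier to learn, but it also supplies more classes with which unions must be formed.

Call the set of criteria for which a class is unionable its *spectrum*. We determine all spectra.

1. If a spectrum contains $\mathbf{Ex}^a$ with $a$ finite, then it contains $\mathbf{Ex}^{a+1}$ (Theorem 7).
2. If a spectrum contains $\mathbf{BC}$, then it contains every $\mathbf{BC}^a$ (Theorem 7).
3. Every set of criteria obeying these two laws is the spectrum of a class of eventually constant functions (Theorem 16).

Thus $\mathbf{Ex}$-unionability survives any fixed number of anomalies, yet it can be lost at $\mathbf{Ex}^*$ and regained at $\mathbf{BC}$. Among $\mathbf{BC}^1,\mathbf{BC}^2,\ldots$ there are no dependencies at all: for example, some class is $\mathbf{BC}^a$-unionable exactly when $a$ is prime. For weakly confidently learnable classes, in contrast, $\mathbf{BC}^a$-unionability is monotone in $a$ (Theorem 8).

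The two laws combine the trade-offs between anomalies and teams, due to Smith [12] and Daley [6], with an amalgamation argument. That argument is in the spirit of Apsītis, Freivalds, Kriķis, Simanovskis and Smotrovs [1], who showed that three classes with $\mathbf{Ex}$-learnable pairwise unions have an $\mathbf{Ex}$-learnable union; see [2] for versions with anomalies. Our separations take from [8, Theorem 20] the idea of using eventually constant approximations to functions which are hard for the first $n$ learners. The main new task is to make these functions obstruct unionability for one criterion while remaining harmless for both stricter and more lenient ones.

## 2 Preliminaries

Our recursion-theoretic notation follows Rogers [11]. We write $\mathcal R$ for the class of total recursive functions, $\varphi$ for an acceptable numbering and $\langle\cdot,\cdot\rangle$ for Cantor's pairing function. A *string* is a finite sequence of natural numbers, $\preceq$ is the prefix relation and $f[m]=f(0)\ldots f(m-1)$. The function $\sigma c^\infty$ continues the string $\sigma$ with the constant $c$.

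Let $p$ be a program and $f$ a total function. An argument $x$ is an *error* of $p$ on $f$ if $\varphi_p(x){\downarrow}\neq f(x)$, and an *omission* if $\varphi_p(x){\uparrow}$. Errors and omissions are called *anomalies*. An error $x$ is *visible* on $\sigma\preceq f$ if $x<|\sigma|$ and $\varphi_p(x)$ converges within $|\sigma|$ steps. To *patch* $p$ on a finite set is to override it there by a table of values of $f$.

A *learner* is a total recursive map from strings to programs.

**Definition 1 (Case and Smith [5]).** Let $M$ be a learner, $f\in\mathcal R$ and $a\in\mathbb N$.

(a) $M$ *$\mathbf{Ex}^a$-learns* $f$ if $M(f[m])$ converges to a program with at most $a$ anomalies on $f$. For $\mathbf{Ex}^*$, the limit may have any finite number of anomalies.

(b) $M$ *$\mathbf{BC}^a$-learns* $f$ if almost all $M(f[m])$ have at most $a$ anomalies on $f$.

A *criterion* is one of $\mathbf{Ex}^a$, $\mathbf{Ex}^*$, $\mathbf{BC}^a$, and the superscript $0$ is dropped. The letters $a,b,c$ always denote natural numbers. For a criterion $I$, let $I(M)$ be the class of functions which $M$ $I$-learns. Its subclasses are called *$I$-learnable*.

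The usual delaying argument [10] shows that partial learners would give the same learnable classes. It also gives a uniformly recursive list $M_0,M_1,\ldots$ of total learners such that every $I$-learnable class is contained in some $I(M_e)$.

The eventually constant functions are $\mathbf{Ex}$-learnt by the *canonical learner*, which on a string $\sigma$ ending in $c$ outputs a canonical program for the function $\sigma c^\infty$. This class remains $\mathbf{Ex}$-learnable when finitely many recursive functions are added.

**Definition 2.** A class $\mathcal S\subseteq\mathcal R$ is *$I$-unionable* [8] if $\mathcal S\cup I(M)$ is $I$-learnable for every learner $M$. The *spectrum* of $\mathcal S$ is the set of criteria $I$ for which this holds.

Subclasses and finite unions of $I$-unionable classes are clearly $I$-unionable.

**Definition 3.** A learner is *stable* on $f$ if it converges on $f$ to a program with finitely many errors. It is *$a$-safe* on $f$ if almost all of its conjectures on $f$ have at most $a$ errors.

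Neither notion restricts omissions. Both are *$\Sigma_2$-conditions*, that is, they have the form $\exists i\,\forall m\,R(i,f[m])$ with $R$ decidable. For stability, require for all $m\geq i$ that $M(f[m])=M(f[i])$ and that this program has no error $x\geq i$ visible on $f[m]$. For $a$-safety, require that no $M(f[n])$ with $i\leq n\leq m$ has $a+1$ errors visible on $f[m]$.

The next two lemmas record standard techniques.

**Lemma 4.** Let $P_0,\ldots,P_k$ be $\Sigma_2$-conditions and $N_0,\ldots,N_k$ learners. Suppose that every $f\in\mathcal S$ satisfies some $P_j$, and that each $N_j$ $I$-learns all $f\in\mathcal S$ satisfying $P_j$. Then $\mathcal S$ is $I$-learnable.

*Proof.* Write $P_j$ as $\exists i\,\forall m\,R_j(i,f[m])$. On input $\sigma$, find the least $\langle i,j\rangle\leq|\sigma|$ such that $j\leq k$ and $R_j(i,\tau)$ holds for all $\tau\preceq\sigma$. Output $N_j(\sigma)$, or $0$ if there is no such pair. On $f\in\mathcal S$, the chosen $j$ converges to one for which $P_j$ holds. □

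The *amalgam* of finitely many programs runs them in parallel and returns the first value found. The learner $N_0\oplus\cdots\oplus N_k$ outputs the amalgam of the conjectures of $N_0,\ldots,N_k$.

**Lemma 5.** Let $N_0,\ldots,N_k$ be learners.

(a) There is a learner which $\mathbf{Ex}^b$-learns $f$ whenever all $N_j$ are stable on $f$ and one of them $\mathbf{Ex}^b$-learns $f$. The same holds for $\mathbf{Ex}^*$.

(b) Suppose that $N_0$ is $b$-safe and $N_1,\ldots,N_k$ are $0$-safe on $f$. If $N_0$ $\mathbf{BC}^b$-learns $f$, or some $N_j$ $\mathbf{BC}$-learns $f$, then $N_0\oplus\cdots\oplus N_k$ $\mathbf{BC}^b$-learns $f$.

*Proof.* (a) Output the amalgam patched at its visible errors. This converges to an error-free program whose domain contains the domain of each limit program.

(b) Consider conjectures made sufficiently late. In the first case, the amalgam is correct wherever the conjecture of $N_0$ is correct. In the second case, it is total and each of its errors is an error of the conjecture of $N_0$. □

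We prove the following known result because we also need the safety assertion in (b).

**Proposition 6 (Smith [12], Daley [6]).** Let $M$ be a learner.

(a) $\mathbf{Ex}^b(M)$ is covered by $b+1$ $\mathbf{Ex}$-learnable classes.

(b) There are learners $L_0,\ldots,L_b$ with the following property. For each $f\in\mathbf{BC}^b(M)$ there is a $j\leq b$ such that $L_j$ $\mathbf{BC}$-learns $f$ and $L_j,\ldots,L_b$ are $0$-safe on $f$.

*Proof.* (a) The $j$-th learner patches $M(\sigma)$ at its visible errors and at the first $j$ arguments below $|\sigma|$ on which it has not converged within $|\sigma|$ steps. If $f\in\mathbf{Ex}^b(M)$ and the limit of $M$ has exactly $j$ omissions, then the patched set converges to the set of anomalies.

(b) Fix $i\leq b$ and an input $f[m]$. Call $n\leq m$ *eligible* if $M(f[n])$ has at least $i$ errors visible on $f[m]$, while no $M(f[n'])$ with $n\leq n'\leq m$ has more than $i$. The program $L_i(f[m])$ copies $f$ below $m$. Elsewhere it runs the amalgam of the $M(f[n])$ with $n$ eligible, and diverges if there are none.

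For $f\in\mathbf{BC}^b(M)$, let $j\leq b$ be the limit superior of the number of errors of $M(f[n])$. Let $i\geq j$, and let $\ell$ be the last $n$ for which this number exceeds $i$, or $-1$ if there is none. For large $m$, every eligible $n$ exceeds $\ell$, so $M(f[n])$ has exactly $i$ errors and all are below $m$. Thus $L_i$ is $0$-safe on $f$.

If $i=j$, some $M(f[n])$ with $n>\ell$ has exactly $j$ errors and finitely many omissions. For large $m$, this $n$ is eligible and the omissions are below $m$. Hence $L_j(f[m])$ is also total. □

## 3 Implications Between Notions of Unionability

We begin with the two laws.

**Theorem 7.**

(a) If $a\leq b$, then every $\mathbf{Ex}^a$-unionable class is $\mathbf{Ex}^b$-unionable.

(b) Every $\mathbf{BC}$-unionable class is $\mathbf{BC}^b$-unionable for all $b$.

*Proof.* (a) Let $\mathcal S$ be $\mathbf{Ex}^a$-unionable and let $M$ be given. Cover $\mathbf{Ex}^b(M)$ by $\mathbf{Ex}$-learnable classes $\mathcal E_0,\ldots,\mathcal E_b$, and let $N_j$ $\mathbf{Ex}^a$-learn $\mathcal S\cup\mathcal E_j$. Consider the following $b+2$ groups of learners:
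$$\{M,N_0\},\ \ldots,\ \{M,N_b\},\qquad\{N_0,\ldots,N_b\}.$$
For each $f\in\mathcal S\cup\mathbf{Ex}^b(M)$, *every* group has a member which $\mathbf{Ex}^b$-learns $f$. Furthermore, in *some* group all members are stable on $f$. This is the last group if $f\in\mathcal S$, and $\{M,N_j\}$ if $f\in\mathbf{Ex}^b(M)\cap\mathcal E_j$. Now apply Lemma 4, taking for each group the condition that all its members are stable and the learner from Lemma 5(a).

(b) Given $M$, take $L_0,\ldots,L_b$ from Proposition 6(b), and let $N_j$ $\mathbf{BC}$-learn $\mathcal S\cup\mathbf{BC}(L_j)$. For $j\leq b$, pair the condition "$M$ is $b$-safe and $N_j$ is $0$-safe" with $M\oplus N_j$. Pair the condition "all $N_j$ are $0$-safe" with $N_0\oplus\cdots\oplus N_b$. As in (a), each $f\in\mathcal S\cup\mathbf{BC}^b(M)$ satisfies one of the conditions. By Lemma 5(b), the learner paired with any condition that $f$ satisfies $\mathbf{BC}^b$-learns $f$. So Lemma 4 applies. □

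The proof of (b) cannot start from $\mathbf{BC}^a$ with $a\geq1$, because the errors of amalgamated programs add up. For certain classes this can be avoided by applying unionability repeatedly. A class is *weakly confidently learnable* if it has an $\mathbf{Ex}$-learner which converges on every recursive function (see [8]).

**Theorem 8.** Let $\mathcal S$ be weakly confidently learnable and $a\leq b$. If $\mathcal S$ is $\mathbf{BC}^a$-unionable, then it is $\mathbf{BC}^b$-unionable.

*Proof.* Take a weakly confident learner for $\mathcal S$, and replace each conjecture having a visible error by a program for the empty function. The resulting learner $W$ learns $\mathcal S$ and is $0$-safe on all of $\mathcal R$.

Given $M$, take $L_0,\ldots,L_b$ from Proposition 6(b). Let $N_{-1}$ always conjecture the empty function. For $j=0,\ldots,b$, choose $N_j$ to $\mathbf{BC}^a$-learn
$$\mathcal S\cup\mathbf{BC}^a(N_{j-1}\oplus L_j).$$
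Members of $\mathcal S$ satisfy the condition "all $N_j$ are $a$-safe". Suppose that $f\in\mathbf{BC}^b(M)$ satisfies it too, and let $j$ be as in Proposition 6(b). By Lemma 5(b), $N_{j-1}\oplus L_j$ $\mathbf{BC}^a$-learns $f$, and hence so does $N_j$. The later $L_i$ are $0$-safe on $f$, so the same lemma shows inductively that $N_{j+1},\ldots,N_b$ $\mathbf{BC}^a$-learn $f$. Thus $N_b$ succeeds on every member of $\mathcal S\cup\mathbf{BC}^b(M)$ satisfying this condition.

Members of $\mathbf{BC}^b(M)$ satisfy the condition "$M$ is $b$-safe". By Lemma 5(b), $M\oplus W$ $\mathbf{BC}^b$-learns every member of $\mathcal S\cup\mathbf{BC}^b(M)$ satisfying it. Lemma 4 completes the proof. □

## 4 Separations for Explanatory Learning

The classes constructed below accumulate only at a few specially built functions. We first show that unionability need only be tested on these functions.

**Definition 9.** A class $\mathcal U$ is a *boundary* for $\mathcal S$ if there is a decidable set $D$ of strings such that

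(a) almost all prefixes of each $f\in\mathcal S$ are in $D$;

(b) every function with infinitely many prefixes in $D$ is in $\mathcal S\cup\mathcal U$.

**Lemma 10.** Let $\mathcal U$ be a boundary for $\mathcal S$. If $\mathcal S\cup(\mathcal U\cap I(M))$ is $I$-learnable for every $M$, then $\mathcal S$ is $I$-unionable.

*Proof.* Given $M$, let $L$ $I$-learn $\mathcal S\cup(\mathcal U\cap I(M))$. If $f\in I(M)$ has infinitely many prefixes in $D$, then both $L$ and $M$ $I$-learn $f$.

For $I=\mathbf{BC}^a$ it therefore suffices to follow $L$ on strings in $D$ and $M$ on all other strings.

For explanatory $I$, apply Lemma 4 to $\mathcal S\cup I(M)$ with three conditions. Use $L$ for "almost all prefixes are in $D$", use $M$ for "only finitely many prefixes are in $D$", and use the learner of Lemma 5(a) for "$L$ and $M$ are stable". Members of $\mathcal S$ satisfy the first condition, and members of $I(M)$ satisfy the second or third. □

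**Lemma 11.** Suppose that, uniformly in $n$, one generates a finite or infinite list of eventually constant functions with first value $n$. Suppose also that the $n$-th list, if infinite, converges pointwise to a function $u_n$. Then these limits form a boundary for the class of all listed functions.

*Proof.* Put a non-empty $\tau$ into $D$ if it is a prefix of a function placed on list $\tau(0)$ within $|\tau|$ steps. Let $f$ have infinitely many prefixes in $D$. If one listed function extends infinitely many of them, then it equals $f$. Otherwise arbitrarily long prefixes of $f$ are extended by arbitrarily late members of the list, so $f=u_{f(0)}$. □

The first separation adapts the diagonalisation used by Case and Smith [5] for $\mathbf{Ex}^a\neq\mathbf{Ex}^{a+1}$.

**Theorem 12.** There are classes $\mathcal A_0,\mathcal A_1,\ldots$ of eventually constant functions such that

(a) $\mathcal A_a$ is $\mathbf{Ex}^{a+1}$-unionable but not $\mathbf{Ex}^a$-unionable;

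(b) $\bigcup_a\mathcal A_a$ is $\mathbf{Ex}^*$-unionable and $\mathbf{BC}$-unionable.

*Proof.* For $n=\langle a,e\rangle$, start with the one-entry string $\sigma_0=n$. In stage $r$, list $\sigma_r0^\infty$, let $p=M_e(\sigma_r)$ and let $X=\{|\sigma_r|,\ldots,|\sigma_r|+a\}$. Search for the least $t>a$ such that

(i) $M_e(\sigma_r0^t)\neq p$, or

(ii) $\varphi_p(x)$ converges within $t$ steps for some $x\in X$.

Put $\sigma_{r+1}=\sigma_r0^t$, with one exception: if (i) fails and the least $x$ in (ii) has $\varphi_p(x)=0$, change the entry at $x$ to $1$.

If all stages end, let $u_n=\bigcup_r\sigma_r$. Let $\mathcal A_a$ consist of the functions listed for the indices $\langle a,e\rangle$, $e\in\mathbb N$, and let $\mathcal U_a$ consist of the corresponding $u_n$.

If stage $r$ never ends, then $M_e$ converges on $\sigma_r0^\infty$ to a program with at least $a+1$ omissions. If all stages end and $M_e$ converges on $u_n$, then almost every stage gives its limit a new error. So no $M_e$ $\mathbf{Ex}^a$-learns $\mathcal A_a\cup\mathcal U_a$.

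Enumerate a partial function $\theta_n$ as follows. At the start of stage $r$, include $\sigma_r$. When the search reaches $t$, put $\theta_n(x)=0$ for $|\sigma_r|+a<x<|\sigma_r|+t$. If all stages end, then $\theta_n=u_n$. Otherwise $\theta_n$ is undefined at exactly $a+1$ arguments. In particular $\mathcal U_a$ is $\mathbf{Ex}$-learnable, so $\mathcal A_a$ is not $\mathbf{Ex}^a$-unionable.

Consider the learner which conjectures $\theta_{f(0)}$ until an error becomes visible, and then follows the canonical learner. It $\mathbf{Ex}^{a+1}$-learns $\mathcal A_a\cup\mathcal U_a$ for every $a$. Hence the union of all these classes is $\mathbf{Ex}^*$-learnable, and so $\mathbf{BC}$-learnable. Lemmas 10 and 11 give the remaining assertions. □

The next theorem shows that Theorem 7(a) does not extend to $\mathbf{Ex}^*$.

**Theorem 13.** There is a class $\mathcal B$ of eventually constant functions which is $\mathbf{Ex}$-unionable and $\mathbf{BC}$-unionable, but not $\mathbf{Ex}^*$-unionable.

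*Proof.* For each $n$ we build strings $\sigma_t$ with $n+1$ marked positions $x_0<\cdots<x_n$, all holding $0$. Marker $j$ is owned by the learner $M_{i_j}$, where $i_0,\ldots,i_n$ is a permutation of $0,\ldots,n$. Initially $\sigma_0=n\cdot2\cdot(0\cdot2)^{n+1}$, the zeros in the last factor are marked, and $i_j=j$. Stage $t$ has four steps.

1. Let $p_j=M_{i_j}(\sigma_t[x_j])$. Marker $j$ *requires attention* if

   (i) $M_{i_j}(\tau)\neq p_j$ for some $\tau$ with $\sigma_t[x_j]\preceq\tau\preceq\sigma_t$, or

   (ii) $\varphi_{p_j}(x_j)$ converges within $t$ steps.

   Let $j_t$ be the least such $j$, or $n+1$ if there is none. Let $\sigma'_t=\sigma_t$, with one exception: if $j=j_t\leq n$, condition (i) fails for $j$ and $\varphi_{p_j}(x_j)=0$, change the entry at $x_j$ to $1$.

2. If $j=j_t\leq n$, unmark $x_j,\ldots,x_n$ and rearrange the set $\{i_j,\ldots,i_n\}$. The new $i_j$ is the successor of the old one in the cyclic increasing order of this set. The other elements follow in increasing order.

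3. List $\sigma'_t0^\infty$ and $\sigma'_t1^\infty$. Search for the least $\ell$, and then the least $c\in\{0,1\}$, with $M_n(\sigma'_tc^\ell)\neq M_n(\sigma'_t)$.

4. Let $\sigma_{t+1}=\sigma'_tc^\ell\cdot2\cdot(0\cdot2)^{n+1-j_t}$. The zeros in the last factor become the marked positions $x_{j_t},\ldots,x_n$.

An entry can change only in the stage in which it loses its mark. So if all stages end, the strings converge to a function $u_n$. Let $\mathcal B$ consist of all listed functions and $\mathcal U$ of these limits. By Lemma 11, $\mathcal U$ is a boundary for $\mathcal B$. Let $\theta_n$ be the partial recursive function obtained by enumerating, at the start of each stage $t$, the unmarked entries of $\sigma_t$.

When all stages end, let $j=\liminf_t j_t$, and choose $t_0$ with $j_t\geq j$ for all $t\geq t_0$. From then on, markers $0,\ldots,j-1$ keep their positions and owners. Call a stage $t\geq t_0$ *true* if $j_t=j$. There are infinitely many true stages. At each of them $\sigma'_tc^\ell\preceq u_n$, since only the permanent markers remain in this string. Moreover, $\theta_n$ is $u_n$ with the $j$ permanently marked positions omitted. In particular, $u_n$ is recursive.

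*$\mathcal B$ is not $\mathbf{Ex}^*$-unionable.* Conjecturing $\theta_{f(0)}$ $\mathbf{Ex}^*$-learns $\mathcal U$. If the search in step 3 never ends, then $M_n$ converges to the same program on $\sigma'_t0^\infty$ and $\sigma'_t1^\infty$, so it fails to $\mathbf{Ex}^*$-learn one of them. If all stages end, every true stage gives a new mind change of $M_n$ on $u_n$. Hence $\mathcal B\cup\mathcal U$ is not $\mathbf{Ex}^*$-learnable.

*$\mathcal B$ is $\mathbf{Ex}$-unionable.* We show that none of $M_0,\ldots,M_n$ $\mathbf{Ex}$-learns $u_n$. A permanent marker never requires attention after $t_0$. Its owner therefore converges on $u_n$ to a program which is undefined at the marked position.

By the cyclic rule in step 2, each of the other learners owns marker $j$ at infinitely many true stages. At such a stage, either it changes its mind on $u_n$ beyond $u_n[x_j]$, or its conjecture on $u_n[x_j]$ has an error at $x_j$. These positions tend to infinity, so it does not $\mathbf{Ex}$-learn $u_n$.

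Thus $\mathcal U\cap\mathbf{Ex}(M_i)$ is finite for every $i$, and Lemma 10 applies.

*$\mathcal B$ is $\mathbf{BC}$-unionable.* By Lemma 10 it suffices to $\mathbf{BC}$-learn $\mathcal B\cup\mathcal U$. Let $Z_n$ be the set of positions $x\geq1$ at which some $\sigma_t$ holds $2$. It is decidable uniformly in $n$: run the construction until either the current string or the search in step 3 has passed $x$.

On input $\tau$ with $\tau(0)=n$, follow the canonical learner if $\theta_n$ has a visible error. Otherwise conjecture
$$x\mapsto\begin{cases}\tau(x),&\text{if }x<|\tau|;\\ \tau(|\tau|-1),&\text{if }x\geq|\tau|\text{ and }Z_n\cap\{|\tau|-1,\ldots,x\}=\emptyset;\\ \theta_n(x),&\text{otherwise.}\end{cases}$$
Let $f\in\mathcal B\cup\mathcal U$ with $f(0)=n$. If $\theta_n$ has an error on $f$, then $f\in\mathcal B$ and the canonical learner succeeds. So suppose that $\theta_n\subseteq f$.

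If some stage never ends, then $Z_n$ is finite and $f$ is eventually constant, so almost all conjectures are correct. If all stages end, then $f$ takes the value $2$ infinitely often, so $f=u_n$. This function is constant strictly between consecutive elements of $Z_n$. Hence the conjecture is correct once $\tau$ has passed position $1$ and the permanent markers. □

## 5 Separations for Behaviourally Correct Learning

We now destroy $\mathbf{BC}^b$-unionability for a single $b$. To keep the explanatory criteria unaffected, we use a diagonalisation against finite teams in the spirit of Smith [12].

**Lemma 14.** From learners $N_1,\ldots,N_k$ one can compute a decidable tree $T\subseteq\{0,\ldots,2^k-1\}^*$ with at least one and at most $2^k$ infinite paths, none of which is $\mathbf{Ex}^*$-learnt by any $N_i$.

*Proof.* By induction on $k$ we give a procedure with two further parameters, a string $\tau$ and a number $c$. For $s\geq|\tau|$ it produces a set $T_s$ of strings of length $s$, such that

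- $T_{|\tau|}=\{\tau\}$ and $1\leq|T_s|\leq2^k$;
- every member of $T_{s+1}$ extends a member of $T_s$;
- all entries after $\tau$ lie in $\{c,\ldots,c+2^k-1\}$;
- no path through these sets is $\mathbf{Ex}^*$-learnt by any $N_i$.

Taking $\tau$ empty and $c=0$ then proves the lemma, a path existing by König's lemma.

For $k=0$, take the prefixes of $\tau c^\infty$. For $k>0$, work in rounds, starting with $\tau_0=\tau$. Round $r$ attacks the learner $N_i$ with $i\equiv r\pmod k$. Start two copies of the procedure for the other $k-1$ learners at $\tau_r$, with parameters $c$ and $c+2^{k-1}$. For $s=|\tau_r|+1,|\tau_r|+2,\ldots$, let $T_s$ be the union of their sets at level $s$. End the round as soon as there is a $\rho\in T_s$ such that $N_i(\rho)\neq N_i(\tau_r)$, or $N_i(\tau_r)$ has an error $x\geq|\tau_r|$ visible on $\rho$. Let $\tau_{r+1}$ be the least such $\rho$.

If all rounds end, the only path is $\bigcup_r\tau_r$. On it, each $N_i$ either diverges or converges to a program with infinitely many errors.

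If round $r$ never ends, every path belongs to one of the two copies, so the other learners fail on it. The attacked learner converges on it to $N_i(\tau_r)$. This program is undefined at every $x\geq|\tau_r|$, because for all $s>x$ the set $T_s$ contains two strings which differ at $x$. □

For $\rho\in T$, let $h_\rho$ be the following partial recursive extension of $\rho$. On $y\geq|\rho|$, search for an $s>y$ such that $\rho$ has extensions in $T_s$ and they all agree at $y$, and output their common value. If $h$ is the only path extending $\rho$, then $h_\rho=h$ by König's lemma. So every path $h$ is recursive, and $h_{h[r]}=h$ for almost all $r$.

The idea of the next construction is to give a conjecture $b+1$ errors in two instalments. It gets one error because it must predict the eventually constant functions. It gets $b$ more, all in one block, because it must also predict their limit. With $b+1$ anomalies one can afford both instalments. A learner for the limit with fewer than $b$ anomalies, on the other hand, reveals which blocks are safe, so that only the first error has to be paid.

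**Theorem 15.** There are classes $\mathcal C_0,\mathcal C_1,\ldots$ of eventually zero functions such that

(a) $\mathcal C_b$ is not $\mathbf{BC}^b$-unionable;

(b) $\bigcup_b\mathcal C_b$ is $\mathbf{Ex}$-unionable and $\mathbf{Ex}^*$-unionable;

(c) for every $a\geq1$, $\bigcup_{b\neq a}\mathcal C_b$ is $\mathbf{BC}^a$-unionable.

*Proof.* Fix $n=\langle b,e\rangle$. Everything below is uniform in $n$.

*The run on a function $h$.* We build strings $\sigma_r$ and numbers $z_r\leq|\sigma_r|$. Positions below $z_r$ are called *sealed*. Initially $\sigma_0=n$ and $z_0=0$. Stage $r$ has three steps.

1. Search for the least $t$ for which there are $m,x$ with $|\sigma_r|\leq m\leq x<t$ such that the program $M_e((\sigma_r0^\infty)[m])$ outputs $0$ on $x$ within $t$ steps. Take the least such pair and call this program $p_r$. Extend $\sigma_r$ to length $t$, with $1$ at $x$ and $0$ at the other new positions. The new positions form *gap $r$*.

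2. Append $b$ zeros, whose positions form *cell $r$*. Then append the *label* $\langle r,h(r)\rangle+2$.

3. Check whether there are $k\leq k'\leq r$ such that gap $k$ is unsealed and $p_k$ outputs $0$ within $r$ steps on every position of cell $k'$. If so, take the least such pair, overwrite cell $k'$ with ones and seal the whole string. In this case $r$ is a *sealing stage*.

The resulting string is $\sigma_{r+1}$, and $z_{r+1}$ is the length of its sealed part. For $b=0$ the cells are empty and every completed stage is sealing.

Only unsealed cells are ever overwritten. If all stages end, the strings therefore converge to a function $u_h$, in one of two ways:

- **(F)** There are finitely many sealing stages, and $\sigma_r\preceq u_h$ for almost all $r$.
- **(I)** There are infinitely many sealing stages, $z_r\to\infty$, and $\sigma_r[z_r]\preceq u_h$ for all $r$.

In both cases $u_h$ is recursive if $h$ is. The string $\sigma_r$ depends only on $\rho=h[r]$, and we also denote it by $\sigma_\rho$.

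**Claim 1.** If stage $r$ never ends, then $M_e$ does not $\mathbf{BC}^b$-learn $\sigma_r0^\infty$. If all stages end, then $M_e$ does not $\mathbf{BC}^b$-learn $u_h$.

In the first situation, for every $m\geq|\sigma_r|$, the conjecture made at length $m$ has an anomaly at each $x\geq m$.

In case (F), for all large $k$, gap $k$ is never sealed, $p_k$ is a conjecture of $M_e$ on $u_h$, and all cells $k'\geq k$ remain zero. The program $p_k$ has an anomaly in each of these cells, as otherwise step 3 would succeed again.

In case (I), consider a sealing stage $r$ and its pair $k,k'$. None of the stages $k,\ldots,r-1$ was sealing, and the string on which $p_k$ was conjectured ends before cell $k'$. That string is therefore a prefix of $u_h$. On $u_h$, the program $p_k$ has one error in gap $k$ and $b$ errors in cell $k'$. Different sealing stages use different $k$, so infinitely many conjectures have at least $b+1$ errors. This proves Claim 1.

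*The classes.* For a program $p$, let $d(p)$ be the program which on input $y$ searches for $x\geq1$ and $v$ with $\varphi_p(x)=\langle y,v\rangle+2$, and outputs $v$. If $p$ has finitely many anomalies on $u_h$, then $d(p)$ has finitely many on $h$.

For $i\leq n$ define two learners. On input $\rho$, simulate the run on $\rho$ for $|\rho|$ computation steps and at most $|\rho|$ stages. With $\sigma_r$ the last string completed, put
$$N_i(\rho)=d(M_i(\sigma_r)),\qquad N'_i(\rho)=d(M_i(\sigma_r[z_r])).$$
If $M_i$ $\mathbf{Ex}^*$-learns $u_h$, then $h$ is $\mathbf{Ex}^*$-learnt by $N_i$ in case (F) and by $N'_i$ in case (I). Let $T^n$ be the tree given by Lemma 14 for these $2n+2$ learners. Define
$$\mathcal S_n=\{\sigma_\rho0^\infty\mid\rho\in T^n\text{ and }\sigma_\rho\text{ is defined}\},$$
$$\mathcal U_n=\{u_h\mid h\text{ is a path of }T^n\text{ and all stages of the run on }h\text{ end}\},$$
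and let $\mathcal C_b=\bigcup_e\mathcal S_{\langle b,e\rangle}$. Each $\mathcal U_n$ is a finite class of recursive functions, none of which is $\mathbf{Ex}^*$-learnt by any of $M_0,\ldots,M_n$.

Say that a string $\tau$ *carries* $\rho$ if its entries greater than $1$ after position $0$ are, in order, the labels $\langle y,\rho(y)\rangle+2$ for $y<|\rho|$.

**Claim 2.** For decidable $X\subseteq\mathbb N$, the class $\bigcup_{n\in X}\mathcal U_n$ is a boundary for $\bigcup_{n\in X}\mathcal S_n$.

Put $\tau$ into $D$ if $n=\tau(0)\in X$, the string $\tau$ carries some $\rho\in T^n$, the computation of $\sigma_\rho$ ends within $|\tau|$ steps, and $\sigma_\rho\preceq\tau\preceq\sigma_\rho0^\infty$. Condition (a) of Definition 9 is clear.

If $f$ has infinitely many prefixes in $D$, the strings they carry form a chain. If the chain is finite, then $f\in\mathcal S_n$. Otherwise its union is a path $h$, and infinitely many $\sigma_{h[r]}$ are prefixes of $f$, so $f=u_h$. This proves Claim 2.

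In the next three claims, the learner reads an input $\tau$ carrying a string $\rho\in T^n$ of length $r$. Its output on other inputs is irrelevant. The conjectured program simulates the run on $h_\rho$. For almost all prefixes $\tau$ of $u_h\in\mathcal U_n$, this is the run on $h$, and we consider only such prefixes of $u_h$.

**Claim 3.** $\mathcal U_n$ is $\mathbf{BC}^b$-learnable, uniformly in $n$.

On input $x$, the conjectured program finds the least $k>r$ with $x<|\sigma_k|$. If none of the stages $r,\ldots,k-1$ is sealing, it outputs $\sigma_k(x)$. Otherwise it waits until $x$ is sealed and outputs the sealed value.

In case (F) this computes $u_h$ once $r$ is beyond all sealing stages. In case (I) the program is total and all outputs of the second kind are correct. Let $r'\geq r$ be the next sealing stage. Outputs of the first kind agree with $\sigma_{r'}$, which disagrees with $u_h$ in at most $b$ positions. This proves Claim 3.

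**Claim 4.** If $a<b$, then $\mathcal U_n\cap\mathbf{BC}^a(M)$ is $\mathbf{BC}$-learnable, uniformly in $n$ and $M$.

The conjectured program copies $\tau$. On $x\geq|\tau|$ it simulates the run until position $x$ exists. If $x$ is not in a cell, it outputs the entry at $x$, which is final. If $x$ is in a cell, it waits for the first of two events.

- The cell is sealed. Then it outputs the sealed value.
- Some program $M(\tau[m])$ with $z_r\leq m\leq|\tau|$ is seen to output $0$ on the *whole* cell. Then it outputs $0$.

Let $M$ $\mathbf{BC}^a$-learn $u_h$. In case (I), every cell is eventually sealed, so the program is total. Since $z_r\to\infty$, for long $\tau$ every program consulted has at most $a<b$ anomalies. None of them outputs $0$ on the whole of a cell which is overwritten. So all outputs are correct.

In case (F), $z_r$ has a final value $z$. Fix $m\geq z$ such that $M(u_h[m])$ has finitely many anomalies. For long $\tau$, every cell reaching beyond $\tau$ remains zero and contains none of these anomalies. The second event therefore occurs for each such cell, and the output is correct. This proves Claim 4.

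**Claim 5.** From $n$ and a learner $L$ one can compute a learner which, for every $c$, $\mathbf{BC}^{c+1}$-learns $\mathcal S_n\cup(\mathcal U_n\cap\mathbf{BC}^c(L))$.

The conjectured program copies $\tau$. On $x\geq|\tau|$ it computes $\sigma_\rho$ and tests whether the search in step 1 of stage $r$ ends with some $t\leq x$. If it does not, or if it does and $t+b<|\tau|$, the program outputs $0$. Otherwise it runs $L(\tau)$ on $x$.

On $\sigma_\rho0^\infty$, almost all conjectures are correct, whether or not the search ends. On $u_h$, the label of stage $r$ is at position $t+b$ and does not occur in $\tau$, so $|\tau|\leq t+b$. Beyond $\tau$, the conjecture thus departs from $L(\tau)$ only by outputting zeros in gap $r$. That gap contains a single $1$, so at most one anomaly is added. This proves Claim 5.

It remains to combine the claims. Learners given uniformly in $n$ can be joined into one learner by reading $n=f(0)$.

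(a) By Claim 3, $\bigcup_e\mathcal U_{\langle b,e\rangle}$ is $\mathbf{BC}^b$-learnable. Applying Claim 1 to a path of $T^{\langle b,e\rangle}$ shows that $M_e$ does not $\mathbf{BC}^b$-learn the union of this class with $\mathcal C_b$. This holds for every $e$.

(b) Each $M_i$ $\mathbf{Ex}^*$-learns only finitely many members of $\bigcup_n\mathcal U_n$. Adding these to the eventually constant functions gives an $\mathbf{Ex}$-learnable class. Claim 2 and Lemma 10 now apply to both criteria.

(c) Fix $a\geq1$ and $M$, and let $n=\langle b,e\rangle$ with $b\neq a$. If $b<a$, Claims 3 and 5 give a $\mathbf{BC}^{b+1}$-learner for $\mathcal S_n\cup\mathcal U_n$. If $b>a$, Claims 4 and 5 give a $\mathbf{BC}^1$-learner for $\mathcal S_n\cup(\mathcal U_n\cap\mathbf{BC}^a(M))$. In both cases at most $a$ anomalies are used, and the learner is found uniformly in $n$. Claim 2 and Lemma 10 complete the proof. □

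## 6 Characterising the Spectra

We can now show that the two laws of Theorem 7 are the only ones.

**Theorem 16.** For a set $\Gamma$ of criteria, the following are equivalent.

(a) $\Gamma$ is the spectrum of a class of recursive functions.

(b) $\Gamma$ is the spectrum of a class of eventually constant functions.

(c) For all $a\in\mathbb N$: if $\mathbf{Ex}^a\in\Gamma$ then $\mathbf{Ex}^{a+1}\in\Gamma$, and if $\mathbf{BC}\in\Gamma$ then $\mathbf{BC}^a\in\Gamma$.

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Theorem 7. Assume (c). Using Theorems 12, 13 and 15, put
$$\mathcal A=\bigcup_{\mathbf{Ex}^a\notin\Gamma}\mathcal A_a,\qquad \mathcal B'=\begin{cases}\mathcal B,&\text{if }\mathbf{Ex}^*\notin\Gamma;\\ \emptyset,&\text{otherwise,}\end{cases}\qquad \mathcal C=\bigcup_{\mathbf{BC}^b\notin\Gamma}\mathcal C_b,$$
and let $\mathcal S=\mathcal A\cup\mathcal B'\cup\mathcal C$. If $I\notin\Gamma$, then $\mathcal S$ has a subclass which is not $I$-unionable, so $\mathcal S$ is not $I$-unionable. Now let $I\in\Gamma$. It suffices to show that each of the three parts is $I$-unionable.

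If $I=\mathbf{Ex}^c$ with $c$ finite, then $\mathcal A\subseteq\bigcup_{a<c}\mathcal A_a$ by (c). This finite union is $I$-unionable by Theorems 12(a) and 7(a). For all other $I$, the class $\mathcal A$ is $I$-unionable by Theorems 12(b) and 7(b).

If $I=\mathbf{Ex}^*$, then $\mathcal B'$ is empty. For all other $I$, it is $I$-unionable by Theorems 13 and 7.

If $I$ is explanatory, then $\mathcal C$ is $I$-unionable by Theorems 15(b) and 7(a). If $I=\mathbf{BC}$, then $\mathcal C$ is empty by (c). If $I=\mathbf{BC}^a$ with $a\geq1$, then $\mathcal C\subseteq\bigcup_{b\neq a}\mathcal C_b$ and Theorem 15(c) applies. □

Applying the theorem to the least set which contains a given criterion and satisfies (c), we obtain all implications between the individual notions.

**Corollary 17.** Let $I$ and $J$ be distinct criteria. Every $I$-unionable class is $J$-unionable if and only if

(a) $I=\mathbf{Ex}^a$ and $J=\mathbf{Ex}^b$ for natural numbers $a<b$, or

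(b) $I=\mathbf{BC}$ and $J=\mathbf{BC}^b$ for some $b\geq1$.

## 7 Conclusion

The criteria of the anomaly hierarchy are linearly ordered, but their notions of unionability are far from it. The finite explanatory levels form a chain, $\mathbf{BC}$-unionability implies unionability at all behaviourally correct levels, and there is no other dependence, even among infinitely many criteria at once. Every possible spectrum already occurs inside the reliably learnable class of eventually constant functions.

Theorem 8 shows that fewer spectra occur among weakly confidently learnable classes, and it would be interesting to determine them. The same question can be asked for the constructive unionability of [8], where a learner for the union must be computed from the given learner. Our proofs of $\mathbf{Ex}$-unionability in Theorems 13 and 15 use finitely many programs as non-uniform advice. In particular, we do not know whether every constructively $\mathbf{Ex}$-unionable class is $\mathbf{Ex}^*$-unionable.
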